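# How Little of a Graph Can a Vertex Hear?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph with simple Laplacian spectrum, the wave-based architecture GLAudio can approximate at a vertex every continuous function supported on its receptive field, the set of eigenvectors that do not vanish there. We determine how small receptive fields can be. For every connected graph with $n$ vertices and maximum degree $\Delta$, and every orthonormal eigenbasis, their average size is $\Omega(\log^2 n/\log\Delta)$. At bounded degree, this exceeds the classical bounds by a factor of order $\log n$. Conversely, for every large multiple $n$ of seven, we construct an unweighted graph of maximum degree at most $8$ with simple spectrum in which every receptive field has size $O(\log^2 n)$. For infinitely many $n$, weighted examples match the lower bound for each $\Delta\ge4$, and unweighted examples of unrestricted degree attain the optimal size $(1+o(1))\log_2 n$.

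## 1. Introduction

Message passing networks compress large neighbourhoods into short vectors, an effect known as over-squashing (Alon & Yahav, 2021; Topping et al., 2022). Sulser, Wenckstern and Kuempel (2024) proposed GLAudio as a remedy. It uses the node features as initial data for the wave equation and lets a sequence model read the signal at each vertex. Their Theorem 2.3 assumes distinct Laplacian eigenvalues and gives universal approximation of targets supported on the *receptive field* $\mathcal R_v$ of a vertex $v$. How much does this guarantee? In a complete binary tree, a vertex hears only $O(\log^2 n)$ frequencies, but the tree has highly repeated eigenvalues. One might hope that simple spectrum forces much larger receptive fields. Two lower bounds are available from earlier work. First, the number of frequencies present at a vertex exceeds its eccentricity (Fiol, Garriga & Yebra, 1996), which gives $|\mathcal R_v|=\Omega(\log n/\log\Delta)$. Second, an orthogonal matrix with a nowhere zero column has at least about $n\log_2 n$ nonzero entries, the number in the Haar matrix (Cheon & Shader, 2000a; 2000b). Since the constant vector is an eigenvector, the average receptive field has size at least about $\log_2 n$. Individual sparse eigenvectors have also been studied (Merris, 1998; Teke & Vaidyanathan, 2017). We know of no earlier general bound of order larger than $\log n$, and of no earlier family with simple spectrum in which all receptive fields are polylogarithmic.

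**Contribution.** We show that at bounded degree the answer has order $\log^2 n$. Theorem 2.1 proves that every orthonormal Laplacian eigenbasis of a connected graph has $\Omega(n\log^2 n/\log\Delta)$ nonzero entries. Theorem 2.2 matches this bound with unweighted graphs of maximum degree at most $8$ and simple spectrum, for all large multiples $n$ of seven. On these graphs the hypothesis of the universality theorem holds, yet each vertex receives only $O(\log^2 n)$ linear measurements of the $n$ features, at any resolution and over any listening time. Section 3 gives optimal examples of larger degree. All proofs are in the appendices.

## 2. Receptive Fields of GLAudio

### 2.1. The Receptive Field Determines the Wave Signal

Graphs are finite, simple and undirected. Edge weights, when present, are positive, and the degree of a vertex is its number of neighbours. Let $L$ be the combinatorial Laplacian of a connected graph, and let $\phi_1,\dots,\phi_n$ be a real orthonormal eigenbasis with eigenvalues $\lambda_1,\dots,\lambda_n$. Following Sulser et al. (2024), put
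$$\mathcal R_v=\{\phi_j:\phi_j(v)\neq0\}.$$
For scalar features $x\in\mathbb R^n$, the solution of $\ddot X=-LX$ with $X(0)=x$ and $\dot X(0)=0$ satisfies
$$X_v(t)=\sum_{\phi_j\in\mathcal R_v}\cos\big(\sqrt{\lambda_j}\,t\big)\,\phi_j(v)\,\langle\phi_j,x\rangle .$$
The time-discrete encoder obeys the same formula with polynomials in $\lambda_j$ in place of the cosines. Every decoder at $v$ therefore depends on $x$ only through $|\mathcal R_v|$ inner products. If the spectrum is simple, the cosines are linearly independent, so the signal determines all of these inner products.

### 2.2. Guaranteed Expressivity

**Theorem 2.1.** *Let $G$ be a connected, possibly weighted graph of maximum degree at most $\Delta$, and fix any orthonormal eigenbasis of $L$. For every set $U$ of $N\ge1$ vertices and every integer $r\ge1$,*
$$\frac1N\sum_{v\in U}|\mathcal R_v|\ \ge\ \frac r4\,\ln\frac{N}{4r(\Delta+1)^{2r-2}}.\tag{1}$$
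*In particular, as $N\to\infty$, uniformly in $G$ and $\Delta$,*
$$\frac1N\sum_{v\in U}|\mathcal R_v|\ \ge\ \Big(\frac1{32}-o(1)\Big)\frac{\ln^2N}{\ln(\Delta+1)}.\tag{2}$$

Taking $U=\{v:|\mathcal R_v|\le k\}$ shows that at most $\exp\big(O(\sqrt{k\ln(\Delta+1)})\big)$ vertices have receptive fields of size at most $k$, however large the graph is.

The proof uses only that $L$ is symmetric, negative on edges, and zero on distinct non-adjacent pairs. It therefore also covers the normalized and shifted Laplacians used in the GLAudio experiments.

### 2.3. Graph Architecture

**Theorem 2.2.** *For every sufficiently large multiple $n$ of $7$, there is a connected unweighted graph with $n$ vertices, maximum degree at most $8$ and simple Laplacian spectrum, such that $|\mathcal R_v|=O(\log^2 n)$ for every vertex $v$.*

The Laplacian of a radially symmetric tree splits into tridiagonal blocks attached to its branching points (Naimark & Solomyak, 2000; Rojo & Soto, 2005). Blocks on the same level are identical. We must separate their spectra while keeping their dimension $O(\log n)$. For this we thicken the tree and insert links that act as rotations. They come from the Fano plane, whose incidence matrix plays a related role in the transplantation of eigenfunctions (Buser et al., 1994).

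**Skeleton.** Let $m$ be the largest integer with $5(2^m-1)+4000m2^m\le n/7$. Binary expansion gives
$$n/7=\sum_{j=0}^m2^j\ell_j,\qquad \ell_0,\dots,\ell_{m-1}\in\{5,6\},\qquad 4000m\le\ell_m=O(m).$$
A *cell* is a set of seven vertices labelled $0,\dots,6$. For each binary word $w$ of length $j\le m$, take a chain $C_w$ of $\ell_j$ cells. If $j<m$, make the last cell of $C_w$ the parent of the first cells of $C_{w0}$ and $C_{w1}$. This gives a rooted tree of cells with depths $1,\dots,D$, where $D=\sum_j\ell_j=O(m)$.

**Links.** Let $F_0$ be the $7\times7$ zero-one matrix with $(F_0)_{kl}=1$ exactly when $k-l\in\{1,2,4\}$ modulo $7$. Let $F_1=\pi F_0\pi$, where $\pi$ is the permutation matrix of $(2\,3)(4\,6)$. A link of type $B$ joins vertex $k$ of a parent cell to vertex $l$ of its child whenever $B_{kl}=1$. Each parent and child are joined by a link of type $I$, with two exceptions.

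- If $w$ is nonempty and ends in $a$, the first four links inside $C_w$ have type $F_a$.
- If $w=w_1\cdots w_m$ has length $m$, the next $4m$ links have types $F_{w_m}^{\top},\dots,F_{w_1}^{\top}$ in this order, each repeated four times.

**Rungs.** For each $w$ with $|w|<m$, add an edge between the vertices labelled $0$ in the first cells of $C_{w0}$ and $C_{w1}$.

**Tails.** Put $s=600m$. Divide the depths $D-6s,\dots,D-1$ into six consecutive *segments* of length $s$, numbered $1,\dots,6$. They lie below all exceptional links. For each depth $d$ in segment $i$, toss an independent fair coin $\varepsilon_d\in\{0,1\}$. If $\varepsilon_d=1$, add a clique on $\{0,\dots,i\}$ inside every cell of depth $d$.

Vertices in the segments have degree at most $2+6=8$, and all others have degree at most $6$. Appendix B shows that this graph satisfies Theorem 2.2 with probability tending to one.

**Over-squashing.** On these graphs, let $x$ be a standard Gaussian vector, and let $\hat x$ be any estimate of $x$ from the entire signal at $v$. The component of $x$ orthogonal to $\mathcal R_v$ is independent of that signal. Hence
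$$\mathbb E\|\hat x-x\|^2\ \ge\ n-|\mathcal R_v|\ =\ n-O(\log^2n),$$
while the estimate $\hat x=0$ has error $n$. By counting dimensions, any set of vertices whose signals jointly determine every $x$ has size $\Omega(n/\log^2n)$.

**Symmetry.** This loss is not caused by large classes of symmetric vertices. With simple spectrum, an automorphism sends each $\phi_j$ to $\pm\phi_j$, so the vertices of an orbit share one receptive field. Their coordinate vectors all lie in its span. Every orbit in Theorem 2.2 thus has only $O(\log^2n)$ vertices.

## 3. Examples of Larger Degree

### 3.1. Weighted Graphs

**Theorem 3.1.** *For every integer $\Delta\ge4$ there are infinitely many $n$ for which some connected $n$-vertex graph, with maximum degree at most $\Delta$ and weights in $[1,2]$, has simple Laplacian spectrum and satisfies*
$$\max_v|\mathcal R_v|\le\frac{12(\log_2n)^2}{\log_2\Delta}.$$

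**Discussion.** The dependence on $\Delta$ in (2) is therefore optimal up to an absolute constant. The proof is short because a single real weight suffices to move the spectrum of each block. In Theorem 2.2, the rotations take the place of these weights.

### 3.2. Unweighted Graphs of Unrestricted Degree

Without a degree restriction, the relevant lower bound is
$$\frac1n\sum_v|\mathcal R_v|\ge\log_2n+1,\tag{3}$$
which holds for all connected graphs. This is the known bound for orthogonal matrices with a full column, in a slightly weakened form. Appendix D includes a proof for completeness. We show that it is asymptotically attained by graph Laplacians with simple spectrum.

**Theorem 3.2.** *For infinitely many $n$, there is a connected unweighted $n$-vertex graph with simple Laplacian spectrum and*
$$\max_v|\mathcal R_v|\le\log_2n+O\big((\log\log n)^2\big).$$

**Discussion.** By Theorem 2.1, receptive fields of logarithmic average size require maximum degree $n^{\Omega(1)}$. The large degrees in this example are thus necessary.

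## 4. Conclusion

On connected graphs of bounded degree, the universality theorem for GLAudio covers $\Omega(\log^2n)$ directions at an average vertex. Already at maximum degree $8$, simple spectrum guarantees no more than this order, for any decoder. A stronger guarantee needs a further assumption on the graph or a different encoder. For unweighted graphs with simple spectrum, we have not determined the optimal order when $3\le\Delta\le7$, or when $\Delta$ grows at an intermediate rate.

## A. Proof of Theorem 2.1

Put $b=\Delta+1$. A ball of radius $t$ contains at most $b^t$ vertices. We also have
$$(L^t)_{vu}=0\ \text{ for }t<\operatorname{dist}(u,v),\qquad (L^{t})_{vu}\ne0\ \text{ for }t=\operatorname{dist}(u,v),\tag{4}$$
because all shortest paths contribute with the same sign.

Let $s_j$ be the number of vertices of $U$ at which $\phi_j$ is nonzero, so that $\sum_js_j=\sum_{v\in U}|\mathcal R_v|$. For $\tau>0$ define
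$$\Psi(\tau)=\sum_j\min\{\tau,\ s_j^2/\tau\}.$$

**Claim.** *If $b^{2r-2}\le\tau\le N/(4r)$, then $\Psi(\tau)\ge rN/2$.*

The claim implies the theorem. If this range of $\tau$ is empty, (1) is trivial. Otherwise,
$$2\sum_js_j=\int_0^\infty\Psi(\tau)\,\frac{d\tau}\tau\ \ge\ \frac{rN}2\,\ln\frac{N}{4rb^{2r-2}},$$
which is (1). For (2), choose $r=\lceil\ln N/(4\ln b)\rceil$. Then $b^{2r-2}\le\sqrt N$ and $r\le1+\ln N$.

*Proof of the claim.* Call $\phi_j$ *small* if $s_j\le\tau$, and *large* otherwise. Let $Q$ be the orthogonal projection onto the span of the large eigenvectors, and let $\rho$ be its rank. For $u,v\in U$, let $c(u,v)$ count the small eigenvectors that are nonzero at both $u$ and $v$. Then
$$\Sigma:=\sum_{u,v\in U}c(u,v)=\sum_{\phi_j\text{ small}}s_j^2,\qquad \Psi(\tau)=\tau\rho+\Sigma/\tau .$$

Suppose that $\Psi(\tau)<rN/2$. Call $u\in U$ *good* if $\sum_{v\in U}c(u,v)<N/2$. The number of other vertices in $U$ is at most $2\Sigma/N<r\tau\le N/4$. For good $u$, define
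$$W_u=\{Q\,p(L)e_u:\ p\text{ a real polynomial of degree}<r\}.$$

*Each $W_u$ has dimension $r$.* Fewer than $N/2$ vertices $v\in U$ have $c(u,v)>0$, and at most $b^{r-1}\le N/4$ lie within distance $r-1$ of $u$. Choose $v\in U$ with $c(u,v)=0$ and $d:=\operatorname{dist}(u,v)\ge r$.

Suppose that $Qp(L)e_u=0$ for a monic $p$ of degree less than $r$. Put $q(z)=z^{d-\deg p}p(z)$. Since $Q$ commutes with $L$, we have $Qq(L)e_u=0$. Thus $q(L)e_u$ is a combination of small eigenvectors that are nonzero at $u$, and all of these vanish at $v$. But $q$ is monic of degree $d$, so (4) gives $q(L)_{vu}\neq0$, a contradiction.

*The spaces overlap little.* Let $\Pi_u$ be the orthogonal projection onto $W_u$. We always have $\operatorname{tr}(\Pi_u\Pi_v)\le r$. Now suppose that $\operatorname{dist}(u,v)>2r-2$. For $p,q$ of degree less than $r$, the vectors $p(L)e_u$ and $q(L)e_v$ have disjoint supports. Hence
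$$\langle Qp(L)e_u,\,Qq(L)e_v\rangle=-\sum_{\phi_j\text{ small}}p(\lambda_j)q(\lambda_j)\phi_j(u)\phi_j(v).$$
This bilinear form in $(p,q)$ has rank at most $c(u,v)$, and therefore so does $\Pi_u\Pi_v$. As $\|\Pi_u\Pi_v\|\le1$, it follows that $\operatorname{tr}(\Pi_u\Pi_v)\le c(u,v)$.

*Counting dimensions.* The positive semidefinite matrix $M=\sum_{u\text{ good}}\Pi_u$ has rank at most $\rho$ and trace at least $3rN/4$. Moreover,
$$\operatorname{tr}M^2\le Nb^{2r-2}r+\Sigma\le rN\tau+\Sigma .$$
Using $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\operatorname{tr}M^2$ and $\tau\rho\le rN$, we obtain
$$\tfrac9{16}r^2N^2\ \le\ \tau\rho\,(rN+\Sigma/\tau)\ \le\ rN\,\Psi(\tau)\ <\ \tfrac12r^2N^2 .$$
This contradiction proves the claim. ∎

## B. Proof of Theorem 2.2

We first split $L$ into blocks and show that the rungs perturb them differently. We then use the random tails to separate all eigenvalues.

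### B.1. Block Decomposition

Let $E$ be the $7\times7$ all-ones matrix. For $a\in\{0,1\}$, the definition gives
$$F_aE=EF_a=3E,\qquad F_aF_a^\top=2I+E,\qquad F_a+F_a^\top=E-I.\tag{5}$$
Put $S=(2I+E)^{1/2}$, which commutes with every link type. Set $S_B=I$ if $B=I$, and $S_B=S$ for the other types. Then $O_B=S_B^{-1}B$ is orthogonal, and $O_{B^\top}=O_B^{-1}$.

For a cell $t$, let $g_t$ be the product, from left to right, of the matrices $O_B$ along the path from the root to $t$. If $f_t\in\mathbb R^7$ is the restriction of a vector $f$ to the cell $t$, change coordinates by $\tilde f_t=g_tf_t$. This orthogonal transformation acts within cells and has the following effects.

1. A link of type $B$ from $t$ to $t'$ contributes the off-diagonal block $-g_tBg_{t'}^\top=-S_B$, which depends only on the depth. The diagonal blocks contributed by links are scalar and depend only on the depth.
2. In the segments $g_t=I$, because the transposed links undo the earlier ones. The clique terms are unchanged.
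3. The rung of $w=w_1\cdots w_j$, between cells $t$ and $t'$, contributes the quadratic form $\langle\xi_w,\tilde f_t-\tilde f_{t'}\rangle^2$, where
$$\xi_w=S^{-4j}y_w,\qquad y_w=F_{w_1}^4\cdots F_{w_j}^4e_0 .$$

We use the orthogonal basis
$$h_i=e_0+\dots+e_{i-1}-ie_i\quad(1\le i\le6),\qquad h_7=\mathbf 1,$$
and call the direction $h_i$ *channel* $i$. Each $h_i$ is an eigenvector of $S$. The Laplacian of the clique on $\{0,\dots,i\}$ acts as $i+1$ on channels $1,\dots,i$ and as $0$ on the others.

Let $V_*$ consist of the vectors for which $\tilde f_t$ depends only on the depth of $t$. For $|w|<m$, let $V_w$ consist of the vectors of the following form, for some $\mathbb R^7$-valued function $\varphi$ of the depth: $\tilde f$ equals $\varphi$ on chains whose word begins with $w0$, equals $-\varphi$ on chains whose word begins with $w1$, and vanishes elsewhere. At each depth this is the Haar decomposition. The spaces $V_*$ and $V_w$ are therefore mutually orthogonal and span $\mathbb R^n$.

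Without the rungs, these spaces are invariant by items 1 and 2. For $V_w$, the two contributions to the last cell of $C_w$ cancel. In orthonormal coordinates indexed by depth and channel, the operator on $V_*$ is a direct sum of seven tridiagonal $D\times D$ matrices $J^{(i)}$. Write $\delta_d^{(i)}$ for their diagonal entries and $-b_d^{(i)}$ for their $(d,d+1)$ entries. Here $b_d^{(i)}>0$ is the eigenvalue of the relevant $S_B$ on $h_i$, times the square root of the number of children of a cell of depth $d$.

Let $J_d^{(i)}$ be the principal submatrix on depths $d,\dots,D$, and let $d_w$ be the depth of the rung of $w$. On $V_w$, the operator without rungs is $\bigoplus_iJ_{d_w}^{(i)}$. The rung of $w$ is a rank-one term whose defining vector lies in $V_w$, so it affects only that space. The blocks of $L$ are thus
$$L_*=\bigoplus_{i=1}^7J_1^{(i)},\qquad L_w=\Big(\bigoplus_{i=1}^7J_{d_w}^{(i)}\Big)+2\zeta_w\zeta_w^\top.\tag{6}$$
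The vector $\zeta_w$ is supported at depth $d_w$, and its squared coordinate in channel $i$ is
$$\theta_{w,i}=\langle h_i,\xi_w\rangle^2/\|h_i\|^2 .$$

Each block has dimension at most $7D$. On a chain $C_w$, all the spaces vanish except $V_*$ and those indexed by proper prefixes of $w$. If the spectrum is simple, each eigenvector lies in a single block, so
$$|\mathcal R_v|\le7D(m+1)=O(\log^2n).$$
Simple spectrum also implies that the graph is connected. It remains to prove that the spectrum is simple with probability tending to one.

### B.2. The Rungs Are Distinct

**Lemma B.1.** *All $\theta_{w,i}$ are positive. Distinct words of equal length have distinct vectors $(\theta_{w,1},\dots,\theta_{w,7})$.*

*Proof.* Let $|w|=j$. Then $\theta_{w,i}$ is $\langle h_i,y_w\rangle^2$ times a positive number depending only on $i$ and $j$.

From (5) we get $F_a^2=2E-F_a-2I$. For any integer vector $h\perp\mathbf 1$, this gives
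$$h^\top F_a^4=3h^\top F_a+2h^\top\equiv2h^\top\pmod3.$$
Hence $\langle h_i,y_w\rangle\equiv2^j\pmod 3$ for $i\le6$. These integers are nonzero, and the congruence determines them from their squares. Also $\langle h_7,y_w\rangle=81^j$. Thus the $\theta_{w,i}$ are positive and, given $j$, determine $y_w$.

We now recover $w$ from $y_w$. Let $u_0$ and $u_1=\pi u_0$ be the indicator vectors of $\{1,2,4\}$ and $\{1,3,6\}$. Then $F_0e_0=u_0$. Identifying vectors modulo $2$ with sets,
$$F_0u_0\equiv\{2,3,5\}\triangle\{3,4,6\}\triangle\{5,6,1\}=\{1,2,4\},$$
$$F_0u_1\equiv\{2,3,5\}\triangle\{4,5,0\}\triangle\{0,1,3\}=\{1,2,4\}.$$
Since $\pi$ fixes $e_0$ and exchanges $u_0$ and $u_1$, each $F_a$ maps all of $e_0,u_0,u_1$ to $u_a$ modulo $2$. For nonempty $w$, it follows that $y_w\equiv u_{w_1}\pmod2$, which identifies $w_1$. Multiplying by $F_{w_1}^{-4}$ gives $y_{w_2\cdots w_j}$, and we repeat. ∎

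### B.3. Random Tails Avoid Any Fixed Eigenvalue

The next lemma rests on the non-amenability of the group generated by two Bernoulli transfer matrices, an idea used by Bourgain (2014). We give a direct proof of the estimate we need.

**Lemma B.2.** *Let $\mu\in\mathbb R$ and $c\ge2$, and let $s$ be even. Put*
$$T(\varepsilon)=\begin{pmatrix}\mu+c\varepsilon&-1\\1&0\end{pmatrix}.$$
*For independent fair bits $\varepsilon_1,\dots,\varepsilon_s$ and nonzero $p,q\in\mathbb R^2$,*
$$\Pr\big[p^\top T(\varepsilon_1)\cdots T(\varepsilon_s)q=0\big]\le0.99^{s/4}.$$

*Proof.* On ratios $z=z_1/z_2\in\mathbb R\cup\{\infty\}$, the matrix $T(\varepsilon)$ acts by $z\mapsto\mu+c\varepsilon-1/z$. We work in $\ell^2(\mathbb R\cup\{\infty\})$ with counting measure. Let $\tau_a$ and $\iota$ be the unitary operators induced by $z\mapsto z+a$ and $z\mapsto-1/z$. Put $A=(I+\tau_c)/2$ and $K=\tau_\mu A\iota$.

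The law of the final ratio is $K^s$ applied to a point mass, and the event specifies one value of this ratio. Its probability is therefore at most $\|K^s\|$. Since $A$ commutes with $\tau_\mu$, we have $\|K^2\|=\|A\iota A\|$. It suffices to show that $\|A\iota A\|^2\le0.99$.

Suppose that $\|f\|=1$, $g=Af$, $g'=\iota g$ and $\|Ag'\|^2>0.99$. Then $0.99<\|g\|^2=\|g'\|^2\le1$. The identity
$$\|u-\tau_cu\|^2=4\big(\|u\|^2-\|Au\|^2\big)$$
gives $\|u-\tau_cu\|<0.2$ for $u=f$ and $u=g'$. The same holds for $u=g$, since $A$ is a contraction commuting with $\tau_c$.

The map $z\mapsto-1/z$ exchanges $Z=(-1,1]$ with its complement. So for some $u\in\{g,g'\}$, the norm $\kappa$ of the restriction of $u$ to $Z$ satisfies $\kappa^2\ge\|u\|^2/2>0.49$. The restrictions of $u$ to $Z+c$ and $Z-c$ then have norm greater than $\kappa-0.2>5\kappa/7$. The three intervals are disjoint, so
$$\|u\|^2>(1+50/49)\kappa^2>2\kappa^2,$$
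a contradiction. ∎

Put $P_d^{(i)}(\lambda)=\det(J_d^{(i)}-\lambda I)$ and $P_{D+1}^{(i)}=1$. The vectors $z_d^{(i)}=(P_d^{(i)},P_{d+1}^{(i)})^\top$ satisfy
$$z_d^{(i)}=T_d^{(i)}z_{d+1}^{(i)},\qquad T_d^{(i)}=\begin{pmatrix}\delta_d^{(i)}-\lambda&-(b_d^{(i)})^2\\1&0\end{pmatrix}\qquad(d<D).$$
These matrices are invertible and $z_D^{(i)}\ne0$. Hence $z_d^{(i)}(\lambda)\neq0$ for all $d$ and $\lambda$.

For $d$ in segment $i$, we have $\delta_d^{(i)}=2+(i+1)\varepsilon_d$ and $b_d^{(i)}=1$. Fix $i\le6$ and condition on all coins outside segment $i$. For every depth $d$ above the segments, every fixed real $\lambda$, and every fixed nonzero row vector $p$, Lemma B.2 gives
$$\Pr\big[p\,z_d^{(i)}(\lambda)=0\big]\le\eta:=0.99^{150m}\le e^{-3m/2}.\tag{7}$$

### B.4. Each Block Has Simple Spectrum

Let $\mathcal A$ be the event that, at each of the $m+1$ depths $d\in\{1\}\cup\{d_w:|w|<m\}$, no two of $P_d^{(1)},\dots,P_d^{(7)}$ have a common root. For $i<i'$, the polynomial $P_d^{(i')}$ does not depend on segment $i$ and has at most $D$ roots. Applying (7) with $p=(1,0)$ at these roots yields
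$$\Pr[\mathcal A^c]\le21(m+1)D\eta .$$

A symmetric tridiagonal matrix with nonzero off-diagonal entries has simple spectrum, and its eigenvectors have nonzero first coordinate. On $\mathcal A$, each direct sum in (6) therefore has simple spectrum. By Lemma B.1, $\zeta_w$ is orthogonal to none of the eigenvectors of its direct sum, so it is a cyclic vector. Adding $2\zeta_w\zeta_w^\top$ does not change the Krylov space generated by $\zeta_w$. Thus $L_w$ has a cyclic vector, and its spectrum is simple.

### B.5. Different Blocks Have Disjoint Spectra

Condition on an outcome of segments $2,\dots,6$ for which the part of $\mathcal A$ concerning channels $2,\dots,7$ holds. Only channel $1$ remains random.

Let $d=d_w$ and $R=\prod_{i=2}^7P_d^{(i)}$. The determinant formula for a rank-one update gives
$$\chi_w:=\det(L_w-\lambda I)=p_w\,z_d^{(1)},\qquad p_w=(\alpha_w,\beta_w),$$
where
$$\alpha_w=R+2\sum_{i=2}^7\theta_{w,i}\,P_{d+1}^{(i)}\frac{R}{P_d^{(i)}},\qquad\beta_w=2\theta_{w,1}R .$$
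These are fixed polynomials of equal degree, at most $6D$. They have no common root, because at a root of $P_d^{(i)}$ exactly one term of $\alpha_w$ is nonzero.

To include channel $1$ of $L_*$, put $\chi_*=P_1^{(1)}$, $d_*=1$ and $p_*=(1,0)$. By (7), each of these $2^m$ polynomials $\chi$ vanishes at any fixed real number with probability at most $\eta$.

Take distinct indices $w,w'$, allowing $*$, with $d=d_w\le d'=d_{w'}$. Then $w'\ne*$. Put
$$\hat p=p_wT_d^{(1)}\cdots T_{d'-1}^{(1)},$$
so that $\chi_w=\hat p\,z_{d'}^{(1)}$. The row $\hat p$ does not depend on the remaining coins, and its entries have degree at most $7D$. Let $\Gamma$ be the determinant of the matrix with rows $\hat p$ and $p_{w'}$. We show that $\Gamma$ is not the zero polynomial.

- *Case $d=d'$.* We have
$$\frac{\alpha_w}{\beta_w}=\frac1{2\theta_{w,1}}+\sum_{i=2}^7\frac{\theta_{w,i}}{\theta_{w,1}}\,\frac{P_{d+1}^{(i)}}{P_d^{(i)}}.$$
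The value at infinity determines $\theta_{w,1}$. The six fractions have nonempty, disjoint sets of poles, so the residues determine the other $\theta_{w,i}$. By Lemma B.1, $\alpha_w/\beta_w\ne\alpha_{w'}/\beta_{w'}$.

- *Case $d<d'$.* Right multiplication by a transfer matrix sends $(\alpha,\beta)$ to $((\delta-\lambda)\alpha+\beta,\,-b^2\alpha)$. If $\alpha\ne0$ and $\deg\beta\le\deg\alpha$, the new first entry has strictly larger degree than the new second entry. So the entries of $\hat p$ have different degrees, whereas those of $p_{w'}$ have equal degree.

At a common root of $\chi_w$ and $\chi_{w'}$, both rows annihilate the nonzero vector $z_{d'}^{(1)}$, so $\Gamma$ vanishes there. The polynomial $\Gamma$ is fixed and has at most $14D$ roots. The probability that $\chi_w$ and $\chi_{w'}$ have a common root is therefore at most $14D\eta$.

Finally, channels $2,\dots,7$ of $L_*$ have $6D$ fixed eigenvalues. A given $\chi_w$ vanishes at one of them with probability at most $6D\eta$.

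Summing over all these events, the spectrum of $L$ fails to be simple with probability at most
$$\big(21(m+1)+7\cdot4^m+6\cdot2^m\big)\,D\,e^{-3m/2}.$$
This tends to zero because $D=O(m)$ and $e^{3/2}>4$. ∎

## C. Proof of Theorem 3.1

Put $k=\lfloor\log_2\Delta\rfloor-1$, so that $k\ge(\log_2\Delta)/3$. Take the complete $2^k$-ary tree of any height $m\ge1$, with unit weights. It has $n\ge2^{km}$ vertices. Label the children of each internal vertex $t$ by $\{0,1\}^k$. Join any two of them by an edge of weight $\gamma_{t,w}$, where $w$ is the longest common prefix of their labels. All degrees are at most $2^{k+1}\le\Delta$.

For $|w|<k$, let $\psi_w$ equal $1$ on labels beginning with $w0$, $-1$ on labels beginning with $w1$, and $0$ elsewhere. It is a Laplacian eigenvector of the weighted clique on the children of $t$, with eigenvalue
$$\alpha_{t,w}=2^{k-|w|}\gamma_{t,w}+\sum_{w'\text{ proper prefix of }w}2^{k-|w'|-1}\gamma_{t,w'} .$$

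Let $V_{t,w}$ consist of the vectors that equal $\psi_w(c)\varphi(d)$ at depth $d$ in the subtree rooted at each child $c$ of $t$, for some function $\varphi$, and vanish elsewhere. Together with the functions of depth alone, these spaces form an orthogonal decomposition into invariant subspaces. Every block is tridiagonal with nonzero off-diagonal entries, so it has simple spectrum. The block on $V_{t,w}$ is $J+\alpha_{t,w}e_1e_1^\top$, where $J$ does not depend on the weights $\gamma$.

The characteristic polynomial of this block is $P_1+\alpha_{t,w}P_2$, where $P_1$ and $P_2$ are consecutive trailing principal minors of $J-\lambda I$. As in Appendix B.3, these have no common root. A given number is therefore an eigenvalue for at most one value of $\alpha_{t,w}$.

Choose the weights one at a time, in order of increasing $|w|$. At each step only finitely many values of $\gamma_{t,w}\in[1,2]$ repeat an eigenvalue of the radial block or of an earlier block, and we avoid them. The resulting spectrum is simple.

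At each vertex at most $km+1$ of the spaces are nonzero, and each has dimension at most $m+1$. Hence
$$|\mathcal R_v|\le(km+1)(m+1)\le4km^2\le\frac{4(\log_2n)^2}{k}\le\frac{12(\log_2n)^2}{\log_2\Delta}.\qquad∎$$

## D. Proof of Theorem 3.2

**The lower bound (3).** Let $\phi_1$ be the constant eigenvector. Choose independent uniform signs $\sigma_2,\dots,\sigma_n$, and let $\mathcal E_v$ be the event that $\sigma_j\phi_j(v)\ge0$ for all $j\ge2$. It has probability $2^{1-|\mathcal R_v|}$. These events are disjoint, since $\sum_{j\ge2}\phi_j(u)\phi_j(v)=-1/n<0$ for $u\ne v$. So $\sum_v2^{1-|\mathcal R_v|}\le1$, and convexity gives (3).

**The construction.** Let $m$ be large. Put $c_i=2(m+1-i)$ and $M=2m(m+1)+1$. For $w\in\{-1,1\}^j$ with $0\le j\le m$, define
$$a_w=M+\sum_{i=1}^jw_ic_i,\qquad n_w=21\cdot2^{m-j}a_w .$$
Each $a_w$ is odd and lies between $m(m+1)+1$ and $3m(m+1)+1$. For $j<m$ we have $n_w=n_{w+}+n_{w-}$.

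For $|w|=m$, let $H_w$ be a graph on $n_w$ vertices given by Theorem 2.2, and let $G_w$ be its complement. For $|w|<m$, let $G_w$ be the complement of the disjoint union of $G_{w+}$ and $G_{w-}$. The graph $G=G_\varnothing$ is connected and has $n=21\cdot2^mM$ vertices.

**The spectrum.** Complementing a graph on $N$ vertices preserves the Laplacian eigenvectors orthogonal to $\mathbf 1$ and replaces their eigenvalues $\lambda$ by $N-\lambda$. Write $w|t$ for the prefix of $w$ of length $t$, and set
$$\Lambda_w=\sum_{t=0}^{|w|}(-1)^tn_{w|t}.$$
By induction, an orthogonal eigenbasis of $G$ consists of the constant vector and the following vectors.

- For each $|w|<m$, the zero-sum vector supported on $G_w$ that is constant on each of $G_{w+}$ and $G_{w-}$. Its eigenvalue is $\Lambda_w$.
- For each $|w|=m$, the nonconstant eigenvectors of $H_w$, extended by zero. Their eigenvalues are $\Lambda_w-(-1)^m\mu$, where $\mu$ runs over the nonzero eigenvalues of $H_w$. These $\mu$ are distinct and lie in $(0,16]$.

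The listed eigenvalues are nonzero because $G$ is connected. Every $\Lambda_w$ is a multiple of $21$, so the spectrum is simple provided that the $\Lambda_w$ are distinct.

If $|w|=j$, then $\Lambda_w$ is an odd multiple of $2^{m-j}$. This separates words of different lengths.

For fixed $j$, the number $\Lambda_w$ is an affine function of $w_1,\dots,w_j$. The coefficient of $w_i$ has absolute value
$$21\cdot2^{m-j}c_i\,q_{j-i+1},\qquad q_r=\frac{2^r-(-1)^r}3 .$$
We have $q_1+\dots+q_{r-1}=\lfloor2^r/3\rfloor\le q_r$, and the $c_i$ are positive and strictly decreasing. The absolute value of each coefficient therefore exceeds the sum of the absolute values of all later ones. Considering the first position where two words differ shows that their values $\Lambda_w$ differ.

**The receptive fields.** A vertex of $H_w$ lies in the support of the constant vector, of $m$ vectors of the first kind, and of $O(\log^2n_w)=O(\log^2m)$ vectors of the second kind. Since $m\le\log_2n$, this proves the theorem. ∎
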